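# The Interpolation Threshold of Joint Partial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint partial regression regresses every feature on the others while requiring the coefficients to form a positive semi-definite matrix with a prescribed diagonal. These constraints are said to regularize the regressions, but the effect has not been measured. We show that they delay interpolation by $(2+o(1))\sqrt p$ observations, for $p$ Gaussian features with any well-conditioned partial correlation matrix. If $q$ non-edges are also known, the delay becomes $(2+o(1))\sqrt{p+q}$. Both results follow from a sharp threshold for satisfying $m$ incoherent linear constraints with a positive semi-definite matrix supported on a random subspace. This theorem extends the recently proved ellipsoid fitting conjecture from independent points to dependent constraints, under an incoherence condition that is optimal up to logarithms. It also locates the sample size at which the maximum likelihood estimate exists in nearly complete Gaussian graphical models.

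*Keywords:* Precision matrix, implicit regularization, ellipsoid fitting, semi-definite programming.

## 1 Introduction

A partial correlation network can be estimated by regressing each of $p$ features on the rest (Meinshausen and Bühlmann, 2006; Peng et al., 2009). Erickson and Rydén (2025) solve these regressions jointly. They fix the diagonal of the precision matrix at preliminary estimates, constrain the matrix to be positive semi-definite, and remark that the constraints regularize the regressions at no cost. We ask how much regularization they provide.

A direct measure is the sample size at which the method, with its penalty removed, starts to fit the data perfectly. Separate regressions do so as soon as $n<p$. We show that the joint program does so at $n\approx p-2\sqrt p$, whatever the network.

**Related work.** For independent features and exact residual variances, an equivalence of Saunderson et al. (2012) turns our question into *ellipsoid fitting*. This asks when $p$ independent Gaussian points in $\mathbf R^k$ lie on a centered ellipsoid. Saunderson, Parrilo and Willsky (2013) conjectured the threshold $p\approx k^2/4$, and Bandeira and Maillard (2025) proved an approximate version. Proofs of the conjecture were given by Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026), the last of whom also treat non-Gaussian coordinates. The simplest case of our question therefore follows from their work.

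All of these results assume independent points, and hence independent constraints of rank one. A non-empty network makes the points dependent, and known non-edges add constraints that couple pairs of points. To our knowledge, no sharp threshold was available in either situation.

Barvinok (1995) and Pataki (1998) show that a feasible system of $m$ linear equations in a positive semi-definite matrix has a solution of rank at most $\sqrt{2m}$. Our general theorem is a counterpart in which the subspace carrying the solution is drawn at random.

The existence of the Gaussian maximum likelihood estimate has been studied since Dempster (1972), mainly through the sample size at which it exists almost surely (Uhler, 2012; Gross and Sullivant, 2018; Blekherman and Sinn, 2019). We consider existence with high probability.

**Contributions.**

- We determine the interpolation threshold of joint partial regression, uniformly over well-conditioned networks and over accurate, possibly data-dependent, residual variances.
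- We prove the threshold $k\approx2\sqrt m$ for every incoherent $m$-dimensional space of constraints, with no independence, rank or sparsity assumption.
- We deduce that the maximum likelihood estimate on a graph with $q$ well-spread missing edges comes into existence at $n\approx p-2\sqrt q$.

The proof compares the problem with a Gaussian model, as Bandeira and Maillard do. Like Misiakiewicz and Wen, we condition on a spiked part and compare only the remainder. Since there are no independent constraints to replace one at a time, we interpolate with Stein kernels, following Nourdin, Peccati and Viens (2014). The new ingredients are a uniform bound on these kernels and a spectral decomposition of dual certificates that needs no preferred basis.

**Notation.** The space $\mathbf S^p$ of symmetric matrices carries the trace inner product, and $P_{\mathcal A}$ is the orthogonal projection onto a subspace $\mathcal A$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order.

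## 2 Interpolation and the partial correlation matrix

Let $X\in\mathbf R^{n\times p}$, with $n<p$, have independent Gaussian rows with mean zero and precision matrix $\Omega^\star$. Put $\tau_j^2=1/\Omega^\star_{jj}$ and $T=\operatorname{diag}(\tau_j)$. The partial correlation matrix is $Q^\star=-T\Omega^\star T$. We write $R=-Q^\star$, which is positive definite with unit diagonal.

Let $\mathcal N$ be a set of $q\ge0$ pairs of distinct features that are known to be non-edges. Given estimates $\hat\tau_j$, consider
$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{j=1}^p\frac1{2n}\|X_j+\hat\tau_j^2X_{\setminus j}\Omega_{\setminus j,j}\|_2^2\\
\text{subject to}&\Omega_{jj}=1/\hat\tau_j^2,\quad \Omega_{jl}=0\ \text{ for }\{j,l\}\in\mathcal N,\quad\Omega\succeq0.
\end{array}\tag{1}
$$
For $q=0$ this is the program of Erickson and Rydén with zero penalty. We say that it *interpolates* if its optimal value is zero, that is, if some feasible $\Omega$ satisfies $X\Omega=0$.

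Put $k=p-n$. The kernel of $XT^{-1}$ is distributed as the range of $R^{1/2}G$, where $G\in\mathbf R^{p\times k}$ is standard Gaussian. The positive semi-definite solutions of $X\Omega=0$ are then given by
$$
T\Omega T=R^{1/2}GMG^\top R^{1/2},\qquad M\succeq0.\tag{2}
$$
Let $v_j$ be the rows of $R^{1/2}G$, and let $e_j=\tau_j^2/\hat\tau_j^2-1$. The diagonal constraints become
$$
v_j^\top Mv_j=1+e_j,\qquad\text{where }\ \mathbb E\,v_jv_l^\top=R_{jl}I_k .
$$
This is ellipsoid fitting for points whose dependence is given by the partial correlation matrix itself. Each known non-edge adds the constraint $v_j^\top Mv_l=0$.

## 3 Theoretical results

Let $\kappa$ be the condition number of $R$, and let $\Delta$ be the largest number of pairs in $\mathcal N$ that contain a given feature.

**Assumption 3.1.** The data are as in §2, and $\Omega^\star$ vanishes on $\mathcal N$.

**Assumption 3.2.** We have $3\kappa^2(1+\Delta)\log^{70}p\le\sqrt{p+q}$.

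No sparsity is assumed. For $q=0$, Assumption 3.2 holds for large $p$ whenever the eigenvalues of $\Omega^\star$ are bounded away from zero and infinity. It even allows $\kappa$ to grow almost like $p^{1/4}$. We have not optimized the power of the logarithm.

**Theorem 3.1.** *For $\delta\in(0,1/2)$ there are positive constants $c,C,p_0$ such that the following holds for $p\ge p_0$ under Assumptions 3.1 and 3.2. With probability at least $1-Ce^{-c\sqrt{p+q}}$, simultaneously for all $\hat\tau$ satisfying*
$$
\kappa\|e\|_\infty\le c,\qquad \kappa\|e\|_2\le c(p+q)^{1/4},\tag{3}
$$

*(a) the program (1) interpolates if $n\le p-(2+\delta)\sqrt{p+q}$;*

*(b) it does not interpolate if $n\ge p-(2-\delta)\sqrt{p+q}$.*

Because the statement is simultaneous, $\hat\tau$ may be computed from the same data. Suppose, for example, that $n\ge p/2$, the eigenvalues are bounded, and the network has degree $O(\sqrt{n/\log p})$. The first-stage lasso then gives $\|e\|_\infty=O_P(\sqrt{\log p/n})$ (see van de Geer et al., 2014), which is well within (3).

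The effect of each constraint can now be read off. Take $q=0$ and $\hat\tau=\tau$. Without semi-definiteness, (2) leaves $p$ linear equations in a symmetric matrix $M$. The $v_j$ have a joint density, so almost surely these equations are solvable exactly when $k(k+1)/2\ge p$.

| Constraints on the regressions | Interpolation begins at |
|---|---|
| Diagonal only | $p-n=1$ |
| Diagonal and symmetry | $p-n\approx\sqrt{2p}$ |
| Diagonal and semi-definiteness | $p-n\approx2\sqrt p$ |

Theorem 3.1 follows from a general result. Define the *coherence* of a subspace $\mathcal A\subset\mathbf S^p$ with orthonormal basis $A_1,\dots,A_m$ as
$$
\mu(\mathcal A)=\Big\|\sum_{i=1}^mA_i^2\Big\|.
$$
It does not depend on the basis, and it can only decrease when we pass to a subspace. The diagonal matrices have coherence one.

**Theorem 3.2.** *For $\delta\in(0,1/2)$ there are positive constants $c,C,p_0$ such that the following holds for $p\ge p_0$. Let $\mathcal A\subset\mathbf S^p$ have dimension $m$, with*
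$$
(1+\mu(\mathcal A))\log^{70}p\le\sqrt m,\tag{4}
$$
*and let $G\in\mathbf R^{p\times k}$ be standard Gaussian. Then, with probability at least $1-Ce^{-c\sqrt m}$:*

*(a) If $k\ge(2+\delta)\sqrt m$, then for every $E\in\mathbf S^p$ with $\|E\|\le c$ and $\|E\|_F\le cm^{1/4}$ there is an $M\succeq0$ with $\operatorname{Tr}M=1$ and*
$$P_{\mathcal A}(GMG^\top)=P_{\mathcal A}(I+E).$$

*(b) If $k\le(2-\delta)\sqrt m$, then every $M\succeq0$ satisfies*
$$\|P_{\mathcal A}(GMG^\top-\operatorname{Tr}(M)I)\|_F\ge cm^{1/4}\operatorname{Tr}M .$$

Taking diagonal matrices in (a), and traceless diagonal matrices in (b), recovers the ellipsoid fitting conjecture.

Condition (4) is optimal up to logarithms, because both parts can fail when $\mu\asymp\sqrt m$.

- For (a), let $\mathcal A$ consist of the matrices supported on the diagonal and on the first $b=\lceil3\sqrt p\rceil$ entries of the first row and column. A solution with $E=0$ would put the first coordinate vector in the range of the top $b\times k$ block of $G$. This is almost surely impossible for $k<b$.
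- For (b), let $\mathcal A$ consist of the matrices with zero diagonal supported on a $b\times b$ principal block. For $k=b\approx\sqrt{2m}$, we can choose $M\succ0$ so that this block of $GMG^\top$ is the identity.

**Corollary 3.3.** *Suppose that Assumption 3.1 holds, $p\ge p_0$, and $3\kappa^2(1+\Delta)\log^{70}p\le\sqrt q$. Consider the Gaussian graphical model whose missing edges are $\mathcal N$. With probability at least $1-Ce^{-c\sqrt q}$, its maximum likelihood estimate exists if $n\ge p-(2-\delta)\sqrt q$, and does not exist if $n\le p-(2+\delta)\sqrt q$.*

## 4 Discussion

The constraints of joint partial regression have a regularizing effect that is universal but of lower order. It amounts to $2\sqrt p$ observations, of which symmetry alone supplies $\sqrt{2p}$. Beyond that point the constraints cannot replace the penalty. An interpolating solution has rank at most $p-n$, so its partial correlation matrix has squared Frobenius norm at least $p^2/(p-n)$, whereas $\|Q^\star\|_F^2\le\kappa p$.

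Our results concern Gaussian data and the unpenalized program. They do not say how much the constraints reduce the estimation error when a penalty is present.

## Supplementary material: proofs

### A.1 Preliminaries

Constants $c,C$ depend only on $\delta$ and may change between lines. We take $p$ large, and $o(1)$ is uniform in $\mathcal A$. Write $\ell=\log p$, $\mu=\mu(\mathcal A)$ and $S=\sum_iA_i^2$.

By deleting or adding columns of $G$, we may take $k=\lceil(2+\delta)\sqrt m\rceil$ in Theorem 3.2(a) and $k=\lfloor(2-\delta)\sqrt m\rfloor$ in (b). Since $m=\operatorname{Tr}S\le p\mu$, condition (4) gives
$$
k^2/9\le m\le k^2/2,\qquad 1+\mu\le k\ell^{-70},\qquad k\le3p\ell^{-70}.
$$
For square matrices $A$ and $Z$, define
$$
B(A)=G^\top AG-\operatorname{Tr}(A)I,\qquad F(A,Z)=\langle B(A),Z\rangle .
$$
For symmetric arguments, $F$ has covariance $2\langle A,A'\rangle\langle Z,Z'\rangle$. Let $\tilde F$ be the centered Gaussian bilinear form with the same covariance.

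We use Gaussian concentration, the semicircle law, volumetric nets, and four further standard facts.

**(F1)** By the Hanson–Wright inequality, with probability at least $1-2e^{-t}$,
$$|F(A,Z)|\le C(\sqrt t\,\|A\|_F\|Z\|_F+t\|A\|\|Z\|).$$
With the same probability, the supremum of $F$ over a compact set of symmetric pairs is within
$$C(\sqrt t\;\mathbb E\sup\|AGZ\|_F+t\sup\|A\|\|Z\|)$$
of its mean (Borell; Arcones and Giné; see Adamczak, 2015).

**(F2)** A centered Gaussian matrix $\Xi$ with dimensions at most $p^2$ satisfies
$$\mathbb E\|\Xi\|\le C\sqrt\ell\,\max(\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|)^{1/2}$$
(Tropp, 2015). In particular, a standard Gaussian element of any subspace of $\mathcal A$ has expected operator norm at most $C\sqrt{\mu\ell}$.

**(F3)** By (F2) and the dual Sudakov inequality (Ledoux and Talagrand, 1991), the Frobenius unit ball of $\mathcal A$ is covered by $\exp(C\mu\ell/u^2)$ operator norm balls of radius $u$.

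**(F4)** Let $x,y$ range over compact sets, let $f$ be continuous, and let $\Xi,w,w'$ be independent and standard Gaussian. Gordon's inequality (see Thrampoulidis, Oymak and Hassibi, 2015) states that
$$
\mathbb P\big(\min_x\max_y\,\{\langle y,\Xi x\rangle+f(x,y)\}<t\big)\le2\,\mathbb P\big(\min_x\max_y\,\{\|x\|_2\langle w,y\rangle+\|y\|_2\langle w',x\rangle+f(x,y)\}\le t\big).
$$

### A.2 A comparison lemma

**Lemma A.1.** *Let $\mathcal V\subset\mathbf S^p$ be a subspace of dimension at most $k^2$, and let*
$$
\mathcal U\subset\{A\in\mathcal V:\|A\|_F\le a,\ \|A\|\le a'\},\qquad
\mathcal Z\subset\{Z\in\mathbf S^k:\|Z\|_F\le z,\ \|Z\|\le z'\}.
$$

*(i) With probability at least $1-2e^{-k^2}$, we have $\sup_{\mathcal U\times\mathcal Z}|F|\le C(kaz+k^2a'z')$.*

*(ii) Suppose that $\eta=ka'z'/(az)\le1$. For bounded functions $f$ and $g$, let $\Phi(F)$ be either the $\inf_A\sup_Z$ or the $\inf_Z\sup_A$ of $F(A,Z)+f(A)+g(Z)$. Then*
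$$
\mathbb P\big(\Phi(F)<-C\eta^{1/4}kaz\big)\le Ce^{C\eta^{1/4}k^2}\big(\mathbb P(\Phi(\tilde F)<0)+e^{-k^2}\big).
$$

*Proof.* Rescale so that $a=z=1$. The two enclosing sets are unit balls of norms, and have $\epsilon$-nets of size $(3/\epsilon)^{k^2}$ in those norms. On such balls, a multilinear form of order at most four is bounded by twice its maximum over $1/8$-nets. Hence (F1) gives (i). Likewise, $\sup|\tilde F|\le Ck$ on the balls with the same probability.

For (ii), Gaussian integration by parts gives
$$\mathbb E[F(A,Z)\varphi(G)]=\mathbb E\langle AGZ,\nabla\varphi(G)\rangle .$$
Also $\nabla F(A',Z')=2A'GZ'$. Define the kernel $\Gamma=2\langle AGZ,A'GZ'\rangle$. Its mean is the covariance of $\tilde F$, and
$$
\Gamma-\mathbb E\Gamma=2F(AA',ZZ').
$$
This is a multilinear form in $(A,A',Z,Z')$. On the balls, $\|AA'\|_F\le a'$ and $\|AA'\|\le a'^2$, and similarly for $ZZ'$. Let $\gamma=\sup|\Gamma-\mathbb E\Gamma|$. For $t\ge k^2$, the net argument shows that $\gamma\le C\eta t/k^2$ with probability at least $1-2e^{-t}$. Therefore
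$$
\mathbb E(\gamma-C\eta)_+\le C\eta e^{-k^2}.\tag{5}
$$

Put $\epsilon=\eta^{1/4}$, and partition $\mathcal U$ and $\mathcal Z$ into cells around the points of $\epsilon$-nets. Let $x_{ij}$ be the values of the bilinear form at pairs of net points, where $i$ indexes the outer variable. Let $c_{ij}$ be the infimum of the outer function on cell $i$ plus the supremum of the inner function on cell $j$. With $\beta=k\epsilon^{-1}\log(3/\epsilon)$, put
$$
\phi(x)=-\beta^{-1}\log\sum_i\Big(\sum_je^{\beta(x_{ij}+c_{ij})}\Big)^{-1}.
$$
On the events from the first paragraph, $|\phi-\Phi|\le C_0\epsilon k$ for both $F$ and $\tilde F$. The first derivatives of $\phi$ have absolute sum one, and its second derivatives have absolute sum at most $4\beta$. Thus the second derivatives of
$$
\psi=\big(1+\exp\{\beta\phi+\beta(C_0+1)\epsilon k\}\big)^{-1}
$$
have absolute sum at most $5\beta^2\psi$.

Take $\tilde F$ independent of $F$, and let $\omega(u)=\mathbb E\psi(\sqrt uF+\sqrt{1-u}\,\tilde F)$. Integration by parts and (5) give
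$$
|\omega'(u)|=\tfrac12\Big|\sum_{\alpha,\alpha'}\mathbb E\big[(\Gamma_{\alpha\alpha'}-\mathbb E\Gamma_{\alpha\alpha'})\,\partial_\alpha\partial_{\alpha'}\psi\big]\Big|\le C\beta^2\eta\,(\omega(u)+e^{-k^2}).
$$
Since $\beta^2\eta\le C\epsilon k^2$, Grönwall's inequality yields $\omega(1)\le e^{C\epsilon k^2}(\omega(0)+e^{-k^2})$. Finally,
$$
\omega(0)\le\mathbb P(\Phi(\tilde F)<0)+3e^{-k^2},\qquad
\mathbb P\big(\Phi(F)<-(2C_0+1)\epsilon k\big)\le2\omega(1)+2e^{-k^2}.\qquad\square
$$

### A.3 Proof of Theorem 3.2(a)

Define the norm
$$K(A)=\max\{\langle A,E\rangle:E\in\mathbf S^p,\ \|E\|\le1,\ \|E\|_F\le\sqrt k\}.$$
We prove that, with probability at least $1-Ce^{-ck}$,
$$
\lambda_1(B(A))\ge cK(A)\quad\text{for all }A\in\mathcal A.\tag{6}
$$
The left side is the support function of the compact convex set
$$\{P_{\mathcal A}(GMG^\top-I):M\succeq0,\ \operatorname{Tr}M=1\}.$$
So (6) implies the theorem by separation.

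Testing against spectral sign matrices, and against $A$ itself, gives
$$
\sum_{i\le k}\sigma_i(A)\le K(A),\qquad
\sigma_s(A)\le\frac{K(A)}{\min(s,\sqrt{sk})},\qquad
\|A\|_F^2\le\max\Big(K(A)\|A\|,\frac{K(A)^2}k\Big).\tag{7}
$$
Moreover, $K(A)\le\min(\|A\|_*,\sqrt k\|A\|_F)$, and $K(\Pi A\Pi)\le K(A)$ for orthogonal projectors $\Pi$.

**Nets.** Let $\mathcal K=\{A\in\mathcal A:K(A)\le1\}$. By (7), the points of $\mathcal K$ within operator distance $2u$ of a given point of $\mathcal K$ lie in a Frobenius ball of radius $2\sqrt{u+1/k}$. Apply (F3) successively at the dyadic scales $u<1$. We obtain operator norm $u$-nets $\mathcal K_u\subset\mathcal K$ with
$$
\log|\mathcal K_u|\le H(u):=C\mu\ell\Big(\frac1u+\frac1{ku^2}\Big).
$$
Write $A_u$ for a point of $\mathcal K_u$ nearest to $A$. Let $u_0$ be the largest dyadic number below $1/(k\ell^{29})$. For $u\ge u_0$,
$$
uH(u)\le Ck\ell^{-40},\qquad(u+1/k)H(u)\le Ck\ell^{-11}.\tag{8}
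$$
Put $r=\lfloor k\ell^{-5}\rfloor$. We divide the matrices $A\in\mathcal A$ with $K(A)=1$ into two cases.

**Case 1: $\lambda_s(A)\ge1/(s\ell^2)$ for some $s\le r$.** Fix $s$, and let $u$ be the largest dyadic number below $1/(s\ell^3)$. Then $ku\ge1$ and $H(u)=o(sk)$. Let $\mathcal Z_s$ be the set of symmetric matrices of rank at most $s$ and norm at most $1/s$. We first show that, with probability at least $1-Ce^{-csk}$,
$$
|F(A-A_u,Z)|\le C(k/s)\ell^{-5/2}\quad\text{for all }A\in\mathcal K,\ Z\in\mathcal Z_s.\tag{9}
$$

The set $\mathcal Z_s$ has a $1/(4s)$-net of size $e^{Csk}$. The difference of two elements of $\mathcal Z_s$ splits into two pieces of rank at most $s$, so this net controls linear forms on $\mathcal Z_s$ up to a factor two.

For dyadic $v\in(u_0,u]$, the increments $A_{v/2}-A_v$ take at most $e^{CH(v)}$ values. They have norm at most $2v$ and squared Frobenius norm at most $C(v+1/k)$. By (F1) with $t=C(sk+H(v))$, and by (8), each increment contributes at most
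$$
C\big(\sqrt{kv}+kv+1+\sqrt{k\ell^{-11}/s}+k\ell^{-40}/s\big).
$$
There are at most $C\ell$ scales and $k/s\ge\ell^5$, so these terms sum to at most $C(k/s)\ell^{-3}$. By Lemma A.1(i), the remainder $A-A_{u_0}$ contributes at most $C(\sqrt{k/s}+k\ell^{-29}/s)$. This proves (9).

Now fix $A_0\in\mathcal K_u$ with $\lambda_s(A_0)\ge1/(2s\ell^2)$. Let $\Pi_+$ project onto its top $s$ eigenvectors. Let $\Pi$ project onto all its eigenvectors with eigenvalue larger than $u$ in absolute value. By (7), $\operatorname{rank}\Pi\le1/u\le k/2$.

Let $P$ project onto the kernel of $(\Pi-\Pi_+)G$, which has dimension at least $k/2$. Let $Z$ be $1/s$ times the projector onto the row space of $\Pi_+GP$. Then $(\Pi-\Pi_+)GZ=0$. Since $P$ is independent of $\Pi_+G$, with probability at least $1-e^{-csk}$,
$$
F(\Pi A_0,Z)\ge\frac{\lambda_s(A_0)}s\|\Pi_+GP\|_F^2-\|\Pi A_0\|_*\ge\frac k{8s\ell^2}-1 .
$$
The matrix $Z$ is independent of $(I-\Pi)G$. The norm and the squared Frobenius norm of $(I-\Pi)A_0$ are both at most $u$. Hence (F1) gives $|F((I-\Pi)A_0,Z)|\le Cku$ with probability at least $1-2e^{-sk}$.

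Take a union bound over $\mathcal K_u$ and $s$, and use (9). Every $A$ in Case 1 then has a $Z\succeq0$ of trace one with $F(A,Z)\ge k/(16s\ell^2)\ge1$. This proves (6) in Case 1.

**Case 2: $\lambda_s(A)<1/(s\ell^2)$ for all $s\le r$.** Fix $A_0\in\mathcal K_{u_0}$, and consider all such $A$ with $\|A-A_0\|\le u_0$. We may assume that there is at least one. Then
$$\sum_{s\le r}\lambda_s(A_0)_+\le3/\ell .$$

Put $r'=\lfloor k\ell^{56}\rfloor<p$, and order the eigenvectors of $A_0$ by decreasing absolute eigenvalue. Let $\Pi_1$, $\Pi_2$ and $\Pi_3$ project onto the first $r$, the next $r'-r$, and the rest. Write
$$A^{(1)}=\Pi_1A_0,\qquad A^{(2)}=\Pi_2A_0,\qquad Y=\Pi_3A\Pi_3 .$$
By the preceding bound and (7),
$$
-\operatorname{Tr}A^{(1)}\ge\|A^{(1)}\|_*-\frac6\ell,\qquad
\max\big(\|A^{(2)}\|,\|A^{(2)}\|_F^2\big)\le\frac1r,
$$
$$
\|Y\|\le\frac2{k\ell^{28}},\qquad\|Y\|_F\le\frac1{\sqrt k}.\tag{10}
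$$

Let $\bar\Pi=I-\Pi_1$, and define the two remainders
$$
J_0=A-A^{(1)}-A^{(2)}-Y=(A-A_0)-\Pi_3(A-A_0)\Pi_3,\qquad J=\bar\Pi J_0\bar\Pi .
$$
Both have rank at most $2r'$ and norm at most $2u_0$. Their Frobenius norms are therefore at most $C/(\ell\sqrt k)$. Since $K(A)=1$, the triangle inequality gives
$$
\|A^{(1)}\|_*+K(A^{(2)})+\sqrt k\|Y\|_F\ge1/2.\tag{11}
$$
Let $\mathcal U$ be the compact set of all $Y\in\Pi_3\mathcal A\Pi_3$ that satisfy (10) and (11).

Condition on $\Pi_1G$. Let the $k'=k-r$ columns of $O$ be an orthonormal basis of its kernel. Then $GO=\bar\Pi GO$ can be written as $\bar\Pi G'$, with $G'\in\mathbf R^{p\times k'}$ standard Gaussian. Define $B'$ and $F'$ from $G'$. For
$$Z\in\mathcal Z=\{Z\in\mathbf S^{k'}:0\preceq Z\preceq I/k\},$$
we have
$$
\langle B(A),OZO^\top\rangle=F'(Y,Z)+g(Z)+F'(J,Z)-\operatorname{Tr}(\Pi_1(A-A_0))\operatorname{Tr}Z,\tag{12}
$$
where
$$g(Z)=F'(A^{(2)},Z)-\operatorname{Tr}A^{(1)}\operatorname{Tr}Z .$$
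The matrix $J$ is a fixed linear image of $A-A_0\in\mathcal A$. By Lemma A.1(i), the last two terms of (12) are uniformly $O(1/\ell)$ with probability at least $1-2e^{-k'^2}$. The function $g$ depends only on $\Pi_2G'$, while $F'(Y,Z)$ depends only on the independent matrix $\Pi_3G'$.

We claim that, with $t=k^2\ell^{-6}$ and $\tilde F$ independent of $g$,
$$
\mathbb P\Big(\min_{Y\in\mathcal U}\max_{Z\in\mathcal Z}\,\{\tilde F(Y,Z)+g(Z)\}<c_1\Big)\le Ce^{-t}\tag{13}
$$
for some $c_1>0$. Let $W$ and $W'$ be independent standard Gaussian elements of $\mathbf S^{k'}$ and $\Pi_3\mathcal A\Pi_3$. By (F4), applied conditionally on $g$, it suffices to find $Z_0\in\mathcal Z$ for which
$$
\sqrt2\,\|Y\|_F\big(\langle W,Z_0\rangle-\|W'\|_F\|Z_0\|_F\big)+g(Z_0)\tag{14}
$$
exceeds $c_1$ on all of $\mathcal U$.

Let $\varphi(x)=\min(x_+,2\sqrt k)$, and let $P_+$ be the positive spectral projector of $B'(A^{(2)})$. For a small constant $\theta\le1/2$, take
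$$
Z_0=Z_1+\theta P_+/k,\qquad Z_1=\varphi(W)/(4k^{3/2}).
$$
The semicircle law gives $\mathbb E\|\varphi(W)\|_F=(1/2+o(1))k$, while $\mathbb E\|W'\|_F\le k/(2+\delta)$. By concentration, with probability at least $1-Ce^{-ck^2}$,
$$\|W\|_F\le k,\qquad\|\varphi(W)\|_F\ge\|W'\|_F+ck .$$
Note that $\langle W,\varphi(W)\rangle\ge\|\varphi(W)\|_F^2$ and $\operatorname{Tr}\varphi(W)\ge\|\varphi(W)\|_F^2/(2\sqrt k)$. For $\theta$ small enough, it follows that
$$
\langle W,Z_0\rangle-\|W'\|_F\|Z_0\|_F\ge c\sqrt k,\qquad c\le\operatorname{Tr}Z_0\le1.\tag{15}
$$

It remains to bound $g(Z_0)$. Let $E$ attain $K(A^{(2)})$. By (F1) and a net of the sphere, $\mathbb E\|B'(E)\|^2\le Ck^2$. Hence
$$
k'(k'+1)K(A^{(2)})=\mathbb E\langle B'(A^{(2)}),B'(E)\rangle\le Ck\big(\mathbb E\|B'(A^{(2)})\|_*^2\big)^{1/2}.
$$
Apply the second part of (F1) to the nuclear norm, which is the supremum of $F'(A^{(2)},Z)$ over $\|Z\|\le1$. Its variance is at most $Ck/r$. With probability at least $1-2e^{-t}$, its deviation from the mean is at most
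$$C(\sqrt{tk/r}+t/r)=O(k/\sqrt\ell).$$
The first part of (F1) gives the same bound for $|\operatorname{Tr}B'(A^{(2)})|$. Since $Z_1$ is independent of $G'$, it also gives $|F'(A^{(2)},Z_1)|=O(1/\sqrt\ell)$. Finally,
$$2F'(A^{(2)},P_+)=\|B'(A^{(2)})\|_*+\operatorname{Tr}B'(A^{(2)}).$$
Together these bounds yield
$$
g(Z_0)\ge cK(A^{(2)})+c\|A^{(1)}\|_*-o(1).
$$
With (11) and (15), this bounds (14) below by a positive constant and proves (13).

Now apply Lemma A.1(ii) conditionally on $g$, and average over $g$. The parameters are
$$a=z=k^{-1/2},\qquad a'=2/(k\ell^{28}),\qquad z'=1/k,$$
so $\eta^{1/4}\le2\ell^{-7}$. Thus (13) holds for $F'$, with $c_1-o(1)$ in place of $c_1$ and failure probability $Ce^{-t/2}$.

Since $\operatorname{Tr}Z\le1$ on $\mathcal Z$, (12) gives $\lambda_1(B(A))\ge c_1/2$ for all the matrices $A$ under consideration. By (8), $H(u_0)\le Ck^2\ell^{-11}=o(t)$. A union bound over $A_0$ completes the proof of (6). $\square$

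### A.4 Proof of Theorem 3.2(b)

Write
$$B^*M=P_{\mathcal A}(GMG^\top-\operatorname{Tr}(M)I),$$
so that $\langle A,B^*M\rangle=F(A,M)$ for $A\in\mathcal A$. In this section $r=\lfloor k\ell^{-7}\rfloor$. For $M\succeq0$, let $M_{\le s}$ be the part of its spectral decomposition belonging to the top $s$ eigenvalues, and put $M_{>s}=M-M_{\le s}$.

If $\bar G$ is an independent copy of $G$, then $U=(G+\bar G)/\sqrt2$ and $V=(G-\bar G)/\sqrt2$ are independent and standard Gaussian. They satisfy
$$
G^\top AG-\bar G^\top A\bar G=U^\top AV+V^\top AU.\tag{16}
$$

**Step 1: an upper bound.** With probability at least $1-2e^{-k}$,
$$
\|B^*M\|_F\le Ck\ell\|M\|_F\quad\text{for all }M\in\mathbf S^k.\tag{17}
$$
To see this, note that the map $A\mapsto AU$ on $\mathcal A$ has variance parameters $k$ and $\mu$ in (F2). Its norm $\nu$ therefore satisfies $\mathbb E\nu\le C\sqrt{k\ell}$. Given $U$, the map $A\mapsto V^\top AU$ has variance parameters $k\nu^2$ and $\|U^\top SU\|$, and
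$$\mathbb E\|U^\top SU\|\le C(m+k\mu)\le Ck^2 .$$
By (16), Jensen's inequality and (F2), the expected norm of $B$ on $\mathcal A$ is at most $Ck\ell$. The second part of (F1), with $t=k$, gives (17).

**Step 2: matrices of low rank.** With probability at least $1-Ce^{-k}$, for all $s\le r$ and all $M\succeq0$ with $\operatorname{Tr}M\le1$ and rank at most $s\ell^5$,
$$
\|B^*M\|_F\ge ck\sqrt s\,\lambda_s(M)-1.\tag{18}
$$

First fix $M$, with $\lambda_s(M)>0$. We use a decoupling argument as in Costello, Tao and Vu (2006). By (16),
$$
\mathbb P(\|B^*M\|_F\le x)^2\le\mathbb P\Big(\sum_i\langle A_iUM,V\rangle^2\le x^2\Big).
$$
Let $U_s$ be $U$ times a matrix of top $s$ orthonormal eigenvectors of $M$. Let $\Xi$ have the vectorized matrices $A_iU_s$ as its columns. Given $U$, the vector $(\langle A_iUM,V\rangle)_i$ is Gaussian with covariance at least $\lambda_s(M)^2\,\Xi^\top\Xi$. Direct calculation gives
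$$
\mathbb E\|\Xi\|_F^2=ms,\qquad\mathbb E\|\Xi^\top\Xi\|_F^2\le ms^2+2s\operatorname{Tr}S^2\le ms(s+2\mu).
$$

Put $L=2(s+2\mu)$, $w_i=\min(\sigma_i(\Xi)^2,L)$ and $\chi=(\sum_iw_i)^{1/2}$. The inequality $\min(x,L)\ge x-x^2/L$ gives $\mathbb E\chi^2\ge ms/2$. By Mirsky's inequality for singular values, $\chi$ is $\sqrt\mu$-Lipschitz in $U_s$. Hence $\chi^2\ge ms/4$ except with probability $e^{-cms/L}$.

On this event, independent standard normal variables $\xi_i$ satisfy $\sum_iw_i\xi_i^2\ge ms/8$ except with probability $e^{-cms/L}$. Since $L\le Ck\ell^{-7}$, we conclude that
$$
\mathbb P\big(\|B^*M\|_F<ck\sqrt s\,\lambda_s(M)\big)\le Ce^{-cks\ell^7}.
$$
The matrices in (18) have a Frobenius $k^{-2}$-net of size $e^{Cks\ell^6}$. A union bound and (17) prove (18).

**Step 3: the spectral tail.** With probability at least $1-Ce^{-k}$, every $M\succeq0$ of trace one satisfies
$$
\|B^*M\|_F\ge c_2k\|M_{>r}\|_F-o(\sqrt k).\tag{19}
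$$

Fix a projector $P$ of rank $r$ on $\mathbf R^k$, and condition on $GP$. This fixes the subspace
$$\mathcal V=\{A\in\mathcal A:PB(A)P=0\},$$
which has dimension at least $m-r^2$. On $\ker P$, the matrix $G$ is still standard Gaussian, with $k'=k-r$ columns. Let
$$
\mathcal U=\{A\in\mathcal V:\|A\|_F\le1,\ \|A\|\le k^{-1/2}\ell^{-30}\}.
$$
Let $W$ and $W'$ be standard Gaussian elements of $\mathbf S^{k'}$ and $\mathcal V$. By (F2) and Markov's inequality, $W'/\|W'\|_F\in\mathcal U$ with probability $1-o(1)$. Therefore
$$
\mathbb E\max_{A\in\mathcal U}\langle W',A\rangle\ge(1-o(1))\sqrt m\ge(1-o(1))\frac k{2-\delta}.
$$
By symmetry, the negative part of $W$ satisfies $\mathbb E\|W_-\|_F\le(1/2+o(1))k$.

Apply (F4) with $Z\succeq0$, $\|Z\|_F=1$, as the outer variable. The auxiliary value is at least
$$\sqrt2\,\big(\max_{A\in\mathcal U}\langle W',A\rangle-\|W_-\|_F\big).$$
By concentration and homogeneity, with probability at least $1-Ce^{-ck^2}$,
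$$
\max_{A\in\mathcal U}\tilde F(A,Z)\ge c_2k\|Z\|_F\quad\text{for all }Z\succeq0 .
$$

Now use Lemma A.1(ii) on $\mathcal Z=\{Z\succeq0:\operatorname{Tr}Z\le1,\ \|Z\|\le1/r\}$. The parameters are
$$a=1,\qquad a'=k^{-1/2}\ell^{-30},\qquad z=r^{-1/2},\qquad z'=1/r,$$
so $\eta^{1/4}\le\ell^{-6}$. The last inequality therefore holds for $F$ on $\mathcal Z$, up to an error $C\ell^{-6}k/\sqrt r=o(\sqrt k)$, with probability at least $1-Ce^{-ck^2}$. It then holds simultaneously for all $P$ in an operator norm $1/k$-net of the rank $r$ projectors, because this net has size $e^{Crk\ell}=e^{o(k^2)}$.

Given $M$, choose $P$ in the net within $1/k$ of its top $r$ spectral projector. Put
$$Z=(I-P)M_{>r}(I-P)\in\mathcal Z,\qquad M'=PM_{\le r}P+Z .$$
Then $\|Z-M_{>r}\|_F\le2/k$ and $\|M'-M\|_F\le4/k$. Moreover, $F(A,M')=F(A,Z)$ for $A\in\mathcal U$. Together with (17), this proves (19).

**Step 4: conclusion.** Let $M\succeq0$ have trace one. If $\|M_{>r}\|_F\ge1/(2\sqrt k)$, then (19) gives $\|B^*M\|_F\ge c\sqrt k$.

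Otherwise $\operatorname{Tr}M_{\le r}\ge1/2$. Choose $s\le r$ to maximize $s^{3/4}\lambda_s(M)$, and put $y=\sqrt s\,\lambda_s(M)$. For $i\le r$ we have $\lambda_i(M)\le ys^{1/4}i^{-3/4}$. Summing over $i\le r$ gives $y\ge1/(8\sqrt r)$. With $s'=\lfloor s\ell^5\rfloor$, we also get
$$
\|M_{>s'}\|_F^2\le2y^2\sqrt{s/s'}+\frac1{4k}\le Cy^2\ell^{-5/2}.
$$
Apply (18) to $M_{\le s'}$ and (17) to $M_{>s'}$. This yields
$$
\|B^*M\|_F\ge(c-C\ell^{-1/4})ky-1\ge\sqrt k .
$$
The theorem follows by homogeneity. $\square$

### A.5 Proofs of Theorem 3.1 and Corollary 3.3

Let $\mathcal Y$ be the space of symmetric matrices supported on the diagonal and on $\mathcal N$. Put $\mathcal A=R^{1/2}\mathcal YR^{1/2}$, which has dimension $m=p+q$. The standard basis shows that $\mu(\mathcal Y)=1+\Delta/2$.

Choose an orthonormal basis $Y_i$ of $\mathcal Y$ consisting of right singular vectors of the map $Y\mapsto R^{1/2}YR^{1/2}$. Its singular values $s_i$ are at least $\lambda_p(R)$. The matrices $R^{1/2}Y_iR^{1/2}/s_i$ form an orthonormal basis of $\mathcal A$, so
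$$
\mu(\mathcal A)=\Big\|\sum_is_i^{-2}R^{1/2}Y_iRY_iR^{1/2}\Big\|\le\kappa^2(1+\Delta/2).
$$
By Assumption 3.2, condition (4) holds for $\mathcal A$. It also holds for the traceless part $\mathcal A_0$ of $\mathcal A$, which has dimension $m-1$.

By (2), the program interpolates exactly when some $M\succeq0$ satisfies
$$
P_{\mathcal A}(GMG^\top)=P_{\mathcal A}(I+E),\qquad E=R^{-1/2}\operatorname{diag}(e)R^{-1/2}.\tag{20}
$$
Since $R$ has unit diagonal, $1/\kappa\le\lambda_p(R)$ and $\lambda_1(R)\le\kappa$. Hence $\|E\|\le\kappa\|e\|_\infty$ and $\|E\|_F\le\kappa\|e\|_2$. Part (a) now follows from Theorem 3.2(a).

For (b), Assumption 3.2 and $m\le p(1+\Delta)$ give $\kappa\sqrt m\le p$. Thus, with probability at least $1-e^{-\sqrt m}$,
$$\|G^\top RG\|\le C(p+\kappa\sqrt m)\le Cp .$$
Suppose that (20) holds. Pairing it with $R\in\mathcal A$ gives
$$\langle G^\top RG,M\rangle=p+\sum_je_j\ge p/2,$$
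so $\operatorname{Tr}M\ge c$. Project (20) onto $\mathcal A_0$, where $P_{\mathcal A_0}I=0$, and apply Theorem 3.2(b) with $\delta/2$. We obtain $\|E\|_F\ge cm^{1/4}$. This contradicts (3) once the constant there is small enough. $\square$

For Corollary 3.3, recall that the maximum likelihood estimate fails to exist exactly when some non-zero $\Omega\succeq0$ vanishes on $\mathcal N$ and satisfies $X\Omega=0$. This is the dual form of Dempster's completion criterion; see Blekherman and Sinn (2019).

Take $\mathcal Y$ to be supported on $\mathcal N$ alone. Then $\mathcal A$ has dimension $q$ and satisfies (4) by the bound above. It is traceless because $R$ vanishes on $\mathcal N$. By (2), non-existence means that $P_{\mathcal A}(GMG^\top)=0$ for some $M\succeq0$ of trace one. The two parts of Theorem 3.2, with $E=0$, give the result. $\square$
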